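\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem*{method}{Algorithm Z-iProxSG}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}

\begin{document}

\title[A short proof for inexact zeroth-order composite optimization]{A Short and Elementary Convergence Proof for Inexact Zeroth-Order Nonsmooth and Nonconvex Stochastic Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the convergence theorem of Pougkakiotis and Kalogerias for a zeroth-order proximal stochastic gradient method with inexact function values. The proof needs neither concentration of measure nor a Poincar\'e inequality: the two query points are antipodal, so it is enough to integrate along a random half-circle joining them. One further estimate controls smoothness and oracle bias together, and both cases of the theorem then follow from a single quadratic inequality.

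The original statement needs two corrections, a step-size restriction that its proof uses and a factor that its proof drops. We show by examples that it is false without them. We prove the corrected theorem with the original step-size and rate constant and with a smaller bias term. The same inequality gives a bound that requires neither a constant mean error nor a bounded domain.
\end{abstract}

\maketitle

\section{Introduction}

Let $\xi$ be a random vector with values in a Borel set $\Xi$, defined on a complete probability space. We are concerned with the stochastic composite problem
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n}\ \phi(x)\triangleq f(x)+r(x),\qquad f(x)\triangleq\E\{F(x,\xi)\},
\end{equation}
in which $f$ may be both nonsmooth and nonconvex. The standing hypotheses are those of Pougkakiotis and Kalogerias \cite{PK}.

\begin{assumption}\label{A}
The data of \eqref{P} have the following properties.
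\begin{itemize}
\item[\textbf{(A1)}] Each $F(x,\cdot)$ is Borel and integrable. Almost surely, $F(\cdot,\xi)\colon\R^n\to\R$ is Lipschitz with a constant $L(\xi)$, and $\E\{L(\xi)^2\}\le G^2$, where $G>0$.
\item[\textbf{(A2)}] Independent copies of $\xi$ can be sampled.
\item[\textbf{(A3)}] The function $r\colon\R^n\to\R\cup\{+\infty\}$ is proper, closed and convex, and its proximity operator is available.
\end{itemize}
\end{assumption}

\subsection{Prior work and core contributions}

Estimating the gradient of a ball average from function values on a sphere goes back to \cite{NY,FKM}. Shamir \cite{Shamir} showed that the symmetric two-point estimator has second moment of order $n$, whereas a direct use of the Lipschitz property gives only $n^2$. Lin, Zheng and Jordan \cite{LZJ} made the constant explicit and treated \eqref{P} with $r=0$. Theorem 4.1 of \cite{PK}, the subject of this paper, allows a general convex $r$ and inexact function values. It assumes that either the mean error is constant or the domain is bounded. For later work on composite and constrained problems, see \cite{CYH,BK}.

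The proof in \cite{PK} runs through five lemmata, two of which split into cases. Its one deep ingredient is the second-moment bound. This is imported from \cite{LZJ}, where it rests, as in \cite{Shamir}, on concentration of measure on the sphere.

The shortest alternative that we know of combines three existing results. The first is the analysis of the proximal stochastic gradient method by Davis and Drusvyatskiy \cite[Section 2.3]{DD}, which assumes unbiased gradients. The second consists of the smoothness and bias estimates of order $\sqrt n$ in \cite{Gas,Dvi}. The third is a second-moment bound obtained from a Poincar\'e inequality, as in \cite{ACPT}; see also \cite{Dorn} for the bound $2nG^2$. This route replaces concentration by the spectral gap of the sphere, and the descent analysis must still be extended to biased gradients.

The proof given here is simpler than both, in two respects.
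\begin{itemize}
\item \emph{The deep ingredient is removed.} The routes above compare each function value with a mean over the sphere. We compare the two values with each other, along a random half-circle. This takes only the Cauchy--Schwarz and Bessel inequalities.
\item \emph{The remaining steps merge.} We compare the mean of the estimator at the current iterate directly with the smoothed gradient at the proximal point. This single estimate accounts for smoothness, unbiasedness and bias. The descent step becomes a triangle inequality, and the two cases separate only in the last lines.
\end{itemize}

The half-circle argument adapts the Gaussian rotation argument of Maurey and Pisier \cite{Pisier}, which Bobkov and Volzone \cite{BV} have extended to rotation-invariant measures. The use of the Moreau envelope as a potential, and the comparison of the next iterate with the proximal point by nonexpansiveness, are due to Davis and Drusvyatskiy \cite{DD,DD2}. We borrow these ideas but prove every estimate. Beyond calculus and elementary probability, we quote only the textbook facts in Section \ref{sec:notation}.

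The statement printed in \cite{PK} needs two corrections. It omits the restriction $\alpha_t\le1/(2\rho)$ of \cite[Lemma 4.4]{PK}, on which its proof relies; here $\alpha_t$ is the step-size and $\rho$ the smoothness constant. Also, its bias term lacks a factor $\rho$ that the proof produces. Remarks \ref{rem:step} and \ref{rem:bias} give counterexamples to the uncorrected statement, and describe regimes in which we recover it as printed.

Section \ref{sec:prelim} treats smoothing and the oracle, and Section \ref{sec:term} recalls the stationarity measure. The theorem is stated and proved in Section \ref{sec:method}. Section \ref{sec:app} records a consequence for nested problems, and Section \ref{sec:concl} concludes.

\subsection{Notation}\label{sec:notation}

The norm $\|\cdot\|$ is Euclidean. The vectors $U$ and $W$ are uniform on the unit ball and the unit sphere of $\R^n$, respectively, and independent of $\xi$. By symmetry, $\E\{W\}=0$ and $\E\{(e^\top W)^2\}=1/n$ for every unit vector $e$. For a proper closed function $\psi$ and $\lambda>0$, the Moreau envelope is
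\[
e_\lambda\psi(x)\triangleq\inf_y\Big\{\psi(y)+\tfrac1{2\lambda}\|y-x\|^2\Big\},
\]
and $\prox_{\lambda\psi}(x)$ denotes the minimizer. We use two standard facts.
\begin{itemize}
\item[\textbf{(F1)}] If $\psi$ is convex, then $\prox_{\lambda\psi}$ is $1$-Lipschitz \cite[Proposition 12.19]{RW}, and $p\in\partial\psi(y)$ if and only if $y=\prox_{\lambda\psi}(y+\lambda p)$.
\item[\textbf{(F2)}] If $\psi+\frac\rho2\|\cdot\|^2$ is convex and $\lambda<1/\rho$, then the minimizer exists and is unique, and $e_\lambda\psi$ is $C^1$ with $\nabla e_\lambda\psi(x)=(x-\prox_{\lambda\psi}(x))/\lambda$; see \cite[Theorem 31.5]{Rock} and \cite[(1.3)]{DD}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Uniform randomized smoothing}

Fix $\mu>0$, and write $u_\mu(x)\triangleq\E\{u(x+\mu U)\}$ for the ball average of a function $u$.

\begin{lemma}\label{lem:sphere}
Let $u\colon\R^n\to\R$ be $L$-Lipschitz. Then
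\begin{equation}\label{eq:antipodal}
\E\big\{(u(W)-u(-W))^2\big\}\le\frac{2\pi^2L^2}{n},
\end{equation}
and $u_\mu$ is $C^1$ with
\begin{equation}\label{eq:grad}
\nabla u_\mu(x)=\frac n\mu\,\E\{u(x+\mu W)W\}.
\end{equation}
Moreover, if $v$ is Borel and $|v-u|\le b$ on $\R^n$, then for all $x,y\in\R^n$,
\begin{equation}\label{eq:compare}
\Big\|\frac n\mu\,\E\{v(x+\mu W)W\}-\nabla u_\mu(y)\Big\|\le\frac{\sqrt n}{\mu}\big(L\|x-y\|+b\big).
\end{equation}
\end{lemma}

\begin{proof}
By mollification, $u$ is a uniform limit of $L$-Lipschitz $C^1$ functions. Both \eqref{eq:antipodal} and \eqref{eq:grad} pass to such limits, the latter because its right-hand side converges uniformly in $x$. For these two claims we may thus assume that $u$ is $C^1$.

For $n=1$, the left-hand side of \eqref{eq:antipodal} is at most $4L^2$. For $n\ge2$, let $q_1,\dots,q_n$ be the columns of a uniformly random orthogonal matrix. The half-circle $\gamma(\theta)=q_1\cos\theta+q_2\sin\theta$, $0\le\theta\le\pi$, joins $q_1$ to $-q_1$, and $q_1$ has the law of $W$. For each $\theta$ and each $j\ge2$, the pairs $(\gamma(\theta),\gamma'(\theta))$ and $(q_1,q_j)$ have the same law, since each is the image of a fixed orthonormal pair under the matrix. By the Cauchy--Schwarz and Bessel inequalities,
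\begin{align*}
\E\big\{(u(q_1)-u(-q_1))^2\big\}
&\le\pi\int_0^\pi\E\big\{(\nabla u(\gamma(\theta))^\top\gamma'(\theta))^2\big\}\,d\theta\\
&=\frac{\pi^2}{n-1}\,\E\Big\{\sum_{j=2}^n(\nabla u(q_1)^\top q_j)^2\Big\}\le\frac{\pi^2L^2}{n-1}\le\frac{2\pi^2L^2}{n}.
\end{align*}

Identity \eqref{eq:grad} is the divergence theorem applied to $\nabla u_\mu(x)=\E\{\nabla u(x+\mu U)\}$, because a ball of radius $\mu$ has surface-to-volume ratio $n/\mu$.

Finally, by \eqref{eq:grad}, the inner product of the vector in \eqref{eq:compare} with a unit vector $e$ is
\[
\frac n\mu\,\E\big\{\big(v(x+\mu W)-u(y+\mu W)\big)\,e^\top W\big\}\le\frac n\mu\big(L\|x-y\|+b\big)\,\E\{|e^\top W|\},
\]
and $\E\{|e^\top W|\}\le1/\sqrt n$.
\end{proof}

\subsection{Inexact noisy oracle}

\begin{definition}[{\cite[Definition 2.2]{PK}}]\label{def:oracle}
An \emph{inexact noisy oracle} of accuracy $\tilde\delta>0$ answers a query $(x,\xi)$ with $\tilde F(x,\xi)=F(x,\xi)+\delta(x,\xi)$. The error $\delta$ is jointly measurable, and for every $x$ we have $|\delta(x,\xi)|\le\tilde\delta$ almost surely.
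\end{definition}

The theorem of \cite{PK} has one case for each of the following conditions.
\begin{itemize}
\item[\textbf{(B1)}] The mean error $\E\{\delta(x,\xi)\}$ does not depend on $x$.
\item[\textbf{(B2)}] The function $r$ is the sum of a proper closed convex function and the indicator of a compact convex set $\mathcal X$ of diameter $D$.
\end{itemize}
To treat them together, fix any constants $\Delta\in\R$ and $b\ge0$ such that
\begin{equation}\label{eq:b}
|\E\{\delta(x,\xi)\}-\Delta|\le b\quad\text{for all }x\in\R^n,\qquad\text{and set}\quad\beta\triangleq\frac{b\sqrt n}{\mu}.
\end{equation}
The choice $\Delta=0$, $b=\tilde\delta$ is always possible. Under \textbf{(B1)} we may take $b=0$.

\section{Termination criterion}\label{sec:term}

Fix $c\ge1$ and put $\rho\triangleq cG\sqrt n/\mu$. Since $f$ is $G$-Lipschitz, \eqref{eq:compare} with $u=v=f$ shows that $\nabla f_\mu$ is $\rho$-Lipschitz. In \cite{PK}, $c$ is an unspecified absolute constant for which this smoothness bound holds. The example $f(x)=|x|$ on $\R$ forces $c\ge1$, so every admissible value is covered.

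It follows that \textbf{(F2)} applies to the surrogate $\phi_\mu\triangleq f_\mu+r$ with $\lambda=1/(2\rho)$. We write
\begin{equation}\label{eq:M}
M(x)\triangleq e_{(2\rho)^{-1}}\phi_\mu(x)=\min_y\big\{\phi_\mu(y)+\rho\|y-x\|^2\big\},
\end{equation}
and denote the minimizer by $\hat x$. By \textbf{(F2)} and the optimality condition in \eqref{eq:M},
\begin{equation}\label{eq:opt}
\nabla M(x)=2\rho(x-\hat x)\in\nabla f_\mu(\hat x)+\partial r(\hat x).
\end{equation}
Stationarity is measured by $\|\nabla M(x)\|$. Its relation to Goldstein stationarity is explained in \cite[Section 3]{PK} and is not needed here.

\section{The inexact zeroth-order method}\label{sec:method}

The method of \cite{PK} is built on the estimator
\[
g(x,\xi,W)\triangleq\frac n{2\mu}\big(\tilde F(x+\mu W,\xi)-\tilde F(x-\mu W,\xi)\big)W.
\]
We state it with a constant step-size, which is the setting of the theorem.

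\begin{method}
Choose $x_0\in\operatorname{dom}r$, a step-size $\alpha>0$ and a horizon $T$.
\begin{enumerate}
\item For $t=0,\dots,T$, draw a fresh copy $(\xi_t,W_t)$ of $(\xi,W)$ and set
\[
g_t=g(x_t,\xi_t,W_t),\qquad x_{t+1}=\prox_{\alpha r}(x_t-\alpha g_t).
\]
\item Draw $t^*$ uniformly from $\{0,\dots,T\}$, independently of the run, and return $x_{t^*}$.
\end{enumerate}
\end{method}

\subsection{Technical results}

To match the constants of \cite{PK}, let
\[
K\triangleq16\sqrt{2\pi}\,nG^2+\frac{n^2\tilde\delta^2}{\mu^2}.
\]

\begin{lemma}\label{lem:estimator}
Under Assumption \ref{A}, for all $x,y\in\R^n$,
\[
\big\|\E\{g(x,\xi,W)\}-\nabla f_\mu(y)\big\|\le\rho\|x-y\|+\beta,\qquad\E\big\{\|g(x,\xi,W)\|^2\big\}\le2K.
\]
\end{lemma}

\begin{proof}
Let $v=\E\{\tilde F(\cdot,\xi)\}-\Delta$, so that $|v-f|\le b$. Averaging over $\xi$ and using the symmetry of $W$ gives $\E\{g(x,\xi,W)\}=\frac n\mu\E\{v(x+\mu W)W\}$. The first bound now follows from \eqref{eq:compare}. For the second, apply \eqref{eq:antipodal} for fixed $\xi$ to the $\mu L(\xi)$-Lipschitz function $w\mapsto F(x+\mu w,\xi)$. This yields
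\[
\E\big\{\|g(x,\xi,W)\|^2\big\}\le\frac{n^2}{4\mu^2}\Big(2\cdot\frac{2\pi^2\mu^2G^2}{n}+2(2\tilde\delta)^2\Big)=\pi^2nG^2+\frac{2n^2\tilde\delta^2}{\mu^2}\le2K.\qedhere
\]
\end{proof}

\subsection{Convergence analysis}

Since $8\rho K=8cGn^{3/2}\mu^{-1}(16\sqrt{2\pi}G^2+n\tilde\delta^2/\mu^2)$, the step-size $\alpha$ and the rate $R$ below are exactly those of \cite[Theorem 4.1]{PK}. Parts (a) and (b) give the two cases of that theorem, in corrected form.

\begin{theorem}\label{thm:main}
Let Assumption \ref{A} hold, let the oracle be as in Definition \ref{def:oracle}, and let $\Phi\in(0,\infty)$ satisfy $\Phi\ge M(x_0)-\inf\phi_\mu$. Set
\[
\alpha=\sqrt{\frac{\Phi}{8\rho K(T+1)}},\qquad R=4\sqrt{\frac{8\rho K\Phi}{T+1}},
\]
and suppose that $\alpha\le1/(2\rho)$. For the output of Algorithm Z-iProxSG, the quantity $V\triangleq\big(\E\{\|\nabla e_{(2\rho)^{-1}}\phi_\mu(x_{t^*})\|^2\}\big)^{1/2}$ satisfies
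\begin{equation}\label{eq:master}
V^2\le\tfrac56R+2\beta V.
\end{equation}
In particular:
\begin{itemize}
\item[(a)] under \textnormal{\textbf{(B1)}}, $V^2\le R$;
\item[(b)] under \textnormal{\textbf{(B2)}}, $V^2\le R+4\rho\tilde\delta D\sqrt n/\mu$;
\item[(c)] with or without these conditions, $V^2\le R+8n\tilde\delta^2/\mu^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $d_t=x_t-\hat x_t$. The iterates are square-integrable by \textbf{(F1)} and Lemma \ref{lem:estimator}, and $\inf\phi_\mu+\rho\|d_t\|^2\le M(x_t)\le\phi_\mu(x_0)+\rho\|x_t-x_0\|^2$. Hence all expectations below are finite.

By \eqref{eq:opt} and \textbf{(F1)}, $\hat x_t=\prox_{\alpha r}\big(\hat x_t+2\alpha\rho d_t-\alpha\nabla f_\mu(\hat x_t)\big)$, and therefore
\[
\|x_{t+1}-\hat x_t\|\le\|z_t\|,\qquad z_t\triangleq(1-2\alpha\rho)d_t-\alpha\big(g_t-\nabla f_\mu(\hat x_t)\big).
\]
Condition on $x_t$ and use Lemma \ref{lem:estimator} with $y=\hat x_t$. Since $1-2\alpha\rho\ge0$, the mean of $z_t$ has norm at most $(1-\alpha\rho)\|d_t\|+\alpha\beta$. Its variance is at most $2\alpha^2K$. Testing \eqref{eq:M} at $x_{t+1}$ with $y=\hat x_t$ gives $M(x_{t+1})-M(x_t)\le\rho(\|z_t\|^2-\|d_t\|^2)$, so
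\[
\frac1\rho\,\E\{M(x_{t+1})-M(x_t)\}\le\E\Big\{\big((1-\alpha\rho)\|d_t\|+\alpha\beta\big)^2-\|d_t\|^2\Big\}+2\alpha^2K.
\]

Average over $t=0,\dots,T$. The left-hand side telescopes to at least $-\Phi/(\rho(T+1))=-8\alpha^2K$. Let $s=(\E\{\|d_{t^*}\|^2\})^{1/2}$. Since $\E\{\|d_{t^*}\|\}\le s$, we obtain
\[
10\alpha^2K\ge s^2-\big((1-\alpha\rho)s+\alpha\beta\big)^2=\alpha(\rho s-\beta)\big((2-\alpha\rho)s+\alpha\beta\big).
\]
The last factor is at least $3s/2$. Thus $s(\rho s-\beta)\le\frac{20}3\alpha K$ when $\rho s\ge\beta$, and the same bound is trivial otherwise. Multiplying by $4\rho$ gives \eqref{eq:master}, because $V=2\rho s$ and $R=32\rho\alpha K$.

For (a), take $\beta=0$. For (b) and (c), take $\beta=\tilde\delta\sqrt n/\mu$. Under \textbf{(B2)}, both $x_t$ and $\hat x_t$ lie in $\mathcal X$, so $V\le2\rho D$, which gives (b). Part (c) follows from $2\beta V\le\frac16V^2+6\beta^2$.
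\end{proof}

The next two remarks are not part of the proof. They account for the differences between Theorem \ref{thm:main} and the statement printed in \cite{PK}.

\begin{remark}[The step-size restriction]\label{rem:step}
The condition $\alpha\le1/(2\rho)$ means that $T+1\ge\rho\Phi/(2K)$. It is a hypothesis of \cite[Lemma 4.4]{PK}, as applied in the proof of \cite[Theorem 4.1]{PK}, and it cannot be deleted. Take $n=\mu=G=\tilde\delta=1$, $F=\delta=0$ and $r(x)=\rho x^2$. Then \textbf{(B1)} holds and $M(x)=\rho x^2/2$. With $\Phi=\rho x_0^2/2$, the event $t^*=0$ alone gives
\[
V^2\ge\frac{\rho^2x_0^2}{T+1},\qquad\text{whereas}\qquad R=8\rho|x_0|\sqrt{\frac K{T+1}}.
\]
For any fixed $T$, we have $V^2>R$ once $|x_0|$ is large.

If $r$ is the indicator of a closed convex set, including $r=0$, then (a)--(c) hold without the restriction. Indeed, $\rho\|d_t\|^2\le f_\mu(x_t)-f_\mu(\hat x_t)\le G\|d_t\|$ gives $V\le2G$, while $\alpha>1/(2\rho)$ gives $R>16K>4G^2$.

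For general $r$ and $T+1<\rho\Phi/(2K)$, one can cap the step-size. The proof uses $K$ only as an upper bound in Lemma \ref{lem:estimator}, so $K$ may be increased to $\rho\Phi/(2(T+1))$. The conclusions then hold with $\alpha=1/(2\rho)$ and $R=8\rho\Phi/(T+1)$.
\end{remark}

\begin{remark}[The bias term]\label{rem:bias}
Under \textbf{(B2)}, the bound printed in \cite{PK} is
\begin{equation}\label{eq:printed}
V^2\le R+4\tilde\delta Dn/\mu.
\end{equation}
The argument given there yields $R+4\rho\tilde\delta Dn/\mu$, since the recursion for the squared distance is multiplied by $\rho$ on passing to the envelope. Part (b) improves this corrected bias term by a factor $\sqrt n$.

Inequality \eqref{eq:printed} itself can fail. Take $n=\mu=1$ and $x_0=0$, let $r$ be the indicator of $[-1,1]$, and let
\[
F(x,\xi)=Gx,\qquad\delta(x,\xi)=-G\max\{-1,\min\{x,1\}\},\qquad\tilde\delta=G.
\]
Since $\tilde F(\pm1,\xi)=0$, every iterate equals $0$. Its proximal point is $-1/(2c)$, so $V^2=G^2$. For fixed $\Phi$, the right-hand side of \eqref{eq:printed} tends to $8G$ as $T\to\infty$. Hence \eqref{eq:printed} is false for $G>8$ and all large $T$.

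Theorem \ref{thm:main} does give \eqref{eq:printed} as printed when $cG\le\mu$, by (b), and when $\tilde\delta\le\mu D/2$, by (c). The latter holds for every sufficiently accurate oracle.
\end{remark}

\section{Applications}\label{sec:app}

In the two-stage and minimax problems of \cite[Section 5]{PK}, evaluating $F$ requires solving an inner optimization problem, and $\tilde\delta$ is the accuracy of the computed value. Suppose that Assumption \ref{A} holds, and let $0<\epsilon\le G$. Part (c) of Theorem \ref{thm:main} gives $V\le\epsilon$ as soon as
\[
\tilde\delta\le\frac{\epsilon\mu}{4\sqrt n}\qquad\text{and}\qquad T+1\ge\frac{512\rho K\Phi}{\epsilon^4}=\mathcal O\Big(\frac{n^{3/2}G^3\Phi}{\mu\epsilon^4}\Big).
\]
The step-size restriction then holds automatically, because $K\ge\epsilon^2$. When \textbf{(B1)} fails, the analysis in \cite{PK} asks for a bounded domain and for $\tilde\delta=\mathcal O(\epsilon^2\mu/n)$. The bound above allows an unbounded domain and less accurate inner solutions.

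\section{Conclusions}\label{sec:concl}

The convergence of Algorithm Z-iProxSG rests on two elementary estimates on the sphere. Integration along a half-circle bounds the second moment of the estimator, and the Cauchy--Schwarz inequality bounds its mean deviation from the smoothed gradient at any point. In the Moreau envelope argument, these estimates give the single inequality \eqref{eq:master}. That inequality contains both cases of the corrected theorem of \cite{PK}, as well as a bound that needs neither \textbf{(B1)} nor \textbf{(B2)}.

\end{document}
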